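# When State Passing Gives Length Generalization in Recurrent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrent sequence models often break down beyond their training length. *State passing*, which starts each training window from the final state of an unrelated window, repairs this in practice. We determine when it is *valid*, meaning that the training risk approximates the true risk uniformly over all models and all lengths. For deep leaky networks with bounded weights, arbitrary width and arbitrarily long memory, it is valid exactly when the data source is ergodic. If the states may rotate, the condition is weak mixing. For all predictors of bounded sensitivity, it is the Bernoulli property. With windows of length $L$ and mixing time $\tau$, the worst-case error has order $\tau/L$. We also give an initialization of leaky networks that works for every stationary source and reaches any length in one pass over a window. For unrestricted models on regenerating sources, random window lengths give a guarantee up to length of order $L^2/\tau$, and this is optimal among data-independent schedules.

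## I. INTRODUCTION

Gated recurrent models [1], [2] process arbitrarily long inputs with constant memory. They are trained on short windows, however, and their loss often deteriorates on longer inputs. Buitrago Ruiz and Gu [3] attribute this to *unexplored states*: long inputs lead the model to states that it never met in training. They find that passing states between unrelated training windows extends the usable length many times over, while initializing with noise is less reliable. Their evidence is empirical. It leaves open whether states assembled from unrelated short windows can stand in for the states of a long sequence.

A single cell shows the difficulty. Let $h_t=(1-\lambda)h_{t-1}+\lambda x_t$ with $\lambda=10^{-6}$, and train on windows of a thousand tokens. From a zero initial state, the cell barely moves. On a long input it approaches the mean of that input, while under state passing it approaches the mean of the corpus. These limits differ if each input has its own persistent topic. In a deep network, cells of every timescale also feed nonlinearly into one another.

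Existing theory does not cover this regime. Stable recurrent models are well approximated by truncations [4], but the window must exceed the model's forgetting time. Extrapolation has been analyzed for linear recurrences [5], [6], and Wang [7] relates zero initialization to polynomial extrapolation and advocates carrying states forward. Bounds for finite automata [8] concern exact identification, with a training length that grows with the number of states. We know of no guarantee for state passing in deep nonlinear networks whose memory is longer than the window.

A related line of work manipulates time. Gates can be read as time warps [9], step sizes can be rescaled at deployment [10], and transformers can be shown distant positions inside short windows [11]. Our second intervention is in this spirit. Our proofs draw on the averaging principle [12], independent blocking [13], [14], and the square root law of steganography [15].

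Section III formulates the problem and our method. Section IV states the guarantees, and Section V gives examples that separate them.

## II. NOTATION AND BACKGROUND

We write $|\cdot|$ for the Euclidean norm, $B$ for the closed unit ball of $\mathbb R^d$, and $\|f\|_1=\mathbb E|f|$.

### A. Stationary sources

A *source* is a law $P$ on $\Sigma^{\mathbb Z}$, with $\Sigma$ finite, that is invariant under the shift $(\sigma\omega)_j=\omega_{j+1}$.

- It is *ergodic* if all invariant functions are almost surely constant.
- It is *weakly mixing* if all eigenfunctions of the shift are constant. Equivalently, $q^{-1}\sum_{j<q}|\mathrm{Cov}(f,g\circ\sigma^j)|\to0$ for all $f,g\in L^2$ [16].
- It is *Bernoulli* if it is a stationary coding of an i.i.d. process.

Each property is stronger than the one before it.

Let $\beta(s)$ be the expected total variation distance between the law of $(x_s,x_{s+1},\dots)$ given $(x_j)_{j\le0}$ and its unconditional law. A source is *$\tau$-mixing* if $x_t$ is a function of the state of a stationary finite Markov chain that is within total variation $1/4$ of stationarity after $\tau$ steps from any start. Then $\beta(s)\le2^{-\lfloor s/\tau\rfloor}$.

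### B. State passing

We identify a predictor with its losses $\ell_t:\Sigma^t\to[0,1]$. Its *true risk* at position $t$ is $R_t=\mathbb E_P\ell_t$.

State passing runs the predictor on a concatenation of independent windows of length $L$, each drawn from $P$. Call the law of this stream $Q_L$. The *training risk* is $\widetilde R_t=\mathbb E_{Q_L}\ell_t$, where $t$ counts tokens since the last reset. For a class $\mathcal C$ of predictors, define
$$
\Gamma_L(\mathcal C,P)=\sup_{\mathcal C}\ \sup_{n\ge0}\ \frac1L\sum_{t=nL+1}^{(n+1)L}|R_t-\widetilde R_t| .
$$
State passing is *valid* for $(\mathcal C,P)$ if $\Gamma_L\to0$ as $L\to\infty$. The supremum allows the model to depend on $L$, as a trained model does.

### C. Coupling and concentration

Besides the mean ergodic theorem and the ergodic decomposition [16], we use four published facts.

**(F1)** Let $W_n$ be the Wasserstein distance, for normalized Hamming cost, between the laws of the first $n$ tokens under $P$ and $Q_L$. Then $W_{kL}$ converges to Ornstein's distance $\bar d(P,Q_L)$. This distance is the minimum of $L^{-1}\sum_{s\le L}\Pr(x_s\ne x'_s)$ over $\sigma^L$-invariant couplings [17].

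**(F2)** An ergodic source is Bernoulli if and only if $\bar d(P,Q_L)\to0$ [14, Sec. IV.1].

**(F3)** Two laws on $\Sigma^L$ have a coupling in which, for every $s$, the suffixes starting at $s$ differ with probability equal to the total variation distance between their laws [18].

**(F4)** If $P$ is $\tau$-mixing and $|F(x)-F(x')|\le\sum_uc_u\mathbf 1\{x_u\ne x'_u\}$ for a real function $F$, then $\mathbb E|F-\mathbb EF|\le c_0(\tau\sum_uc_u^2)^{1/2}$ with $c_0$ absolute [19]. Truncation extends this to infinitely many coordinates when $\sum_u c_u<\infty$.

## III. PROBLEM STATEMENT AND METHOD

We study the following question.

> *When can a choice of initial states make short training windows reveal a recurrent model's risk at every length, with no bound on the model's memory?*

Our answer has three parts.

1. We characterize the sources for which state passing is valid, for three classes of models, and find the sharp rate under mixing.
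2. We give an intervention for leaky networks that needs only stationarity. Its cost does not depend on the target length.
3. We find the range of lengths that state passing covers when the model is unrestricted.

### A. Assumptions

A *network* has finitely many cells arranged in at most $D$ layers. Cell $i$ has a state in $B$, a rate $\lambda_i\in(0,1]$, an orthogonal matrix $U_i$, and a $B$-valued map $\Phi_i$. Write $h^{<i}$ for the states in lower layers. Starting from $h_0=0$,
$$
h^i_t=F_i(h^i_{t-1},h_t^{<i},x_t),\qquad F_i(a,y,x)=U_i\big[(1-\lambda_i)a+\lambda_i\Phi_i(a,y,x)\big].\tag{1}
$$
The loss, which includes the readout, is $\ell_t=\ell(h_{t-1},x_t)\in[0,1]$. Fix $d,D,K\ge2$ and put $\kappa=1/K$.

**Assumption 1.** There are weights $k_{ij}\ge0$ with $\sum_jk_{ij}\le K$ such that
$$
|\Phi_i(a,y,x)-\Phi_i(a',y',x)|\le(1-\kappa)|a-a'|+\sum_jk_{ij}|y_j-y'_j| .
$$

**Assumption 2.** There are weights $k_j\ge0$ with $\sum_jk_j\le K$ such that $|\ell(h,x)-\ell(h',x)|\le\sum_jk_j|h^j-h'^j|$.

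Neither the number of cells nor the forgetting times $1/\lambda_i$ are bounded.

For example, take the gated cell $h_t=(1-z_t)h_{t-1}+z_tc_t$ of [2], with $z_t=\mathrm{sigmoid}(\alpha+u_t)$. Suppose $u_t\in[-V,V]$ and $c_t\in[-1,1]$ are Lipschitz in the lower layers. Set $\lambda=\mathrm{sigmoid}(\alpha+V)$ and $v=z/\lambda\in[e^{-2V},1]$. Then $\Phi=(1-v)a+vc$ satisfies Assumption 1 with $K$ independent of the bias $\alpha$, which sets the timescale.

We consider three classes.

- $\mathcal N$ consists of the *leaky networks*, in which every $U_i=I$.
- $\mathcal N_{\rm rot}$ allows arbitrary $U_i$, and so models recurrences with complex eigenvalues.
- $\mathcal S$ consists of all predictors for which some $\gamma_j\ge0$ with $\sum_j\gamma_j\le1$ satisfy $|\ell_t(x)-\ell_t(x')|\le\sum_{j<t}\gamma_j\mathbf 1\{x_{t-j}\ne x'_{t-j}\}$ for all $t$.

Throughout, $C$ denotes constants that depend only on $d,D,K$.

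### B. Derivation

Fix an integer $b\ge1$. Call a cell *slow* if $\lambda_i\le1/b$ and *fast* otherwise.

Freeze the slow cells at values $m=(m^i)$ and run the fast cells on the infinite past of $\omega$. This defines $g^i(m,\omega)=m^i$ for slow cells, and
$$
g^i(m,\omega)=F_i\big(g^i(m,\sigma^{-1}\omega),\,g^{<i}(m,\omega),\,\omega_0\big)\tag{2}
$$
for fast cells. Equation (2) has a unique $B$-valued solution, because $F_i$ contracts its first argument by the factor $1-\kappa\lambda_i$.

Next, drive each slow cell by its mean input $\bar\Phi_i(a,m)=\mathbb E\,\Phi_i(a,g^{<i}(m,\omega),\omega_0)$. This gives the deterministic *averaged trajectory*
$$
m^i_t=U_i\big[(1-\lambda_i)m^i_{t-1}+\lambda_i\bar\Phi_i(m^i_{t-1},m_t)\big],\qquad m_0=0.\tag{3}
$$
The right side uses only lower layers of $m_t$. We will show that both the true run and the state passing run follow $g(m_t,\cdot)$.

Classical averaging assumes a gap between fast and slow rates, and here there is none. Two facts replace it. The averaged trajectory moves at speed at most $C/t$, whatever the rates. Also, the functions $g^i(m,\cdot)$ of all networks together form a totally bounded subset of $L^1(P)$.

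Neither $g$ nor $\bar\Phi$ depends on the slow rates. In a leaky network we can therefore raise the slow rates, and traverse (3) more quickly, provided the slow cells remain slow.

### C. Training workflow

> **Algorithm 1: Fast-forward initialization**
>
> *Input:* a network in $\mathcal N$, a window of $L$ tokens, an integer $b\le L$, and a target length $T\ge L$.
>
> 1. Set $\lambda'_i=\min\{\lambda_iT/L,\ 1/b\}$ for slow cells and $\lambda'_i=\lambda_i$ for fast cells.
> 2. Run the network with rates $\lambda'$ over the window, starting from zero.
> 3. Return the final state $\hat h_T$.

To train, draw windows of $L+1$ tokens. Compute $\hat h_T$ from the first $L$ tokens and score it on the last. Call the resulting risk $\widehat R_T$, and minimize $\max_{T\ge L}\widehat R_T$. This maximum has finitely many distinct terms, since $\lambda'$ stops changing once $T\ge L/(b\min_i\lambda_i)$.

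## IV. THEORETICAL GUARANTEES

Theorem 1 characterizes validity and Theorem 2 gives rates. Theorem 3 covers Algorithm 1, Theorem 4 treats unrestricted models, and Proposition 5 shows that noise cannot replace these interventions. Complete proofs are in the appendix.

**Theorem 1.** *For a stationary source $P$, state passing is valid*

*(a) for $\mathcal N$ if and only if $P$ is ergodic;*

*(b) for $\mathcal N_{\rm rot}$ if and only if $P$ is weakly mixing;*

*(c) for $\mathcal S$ if and only if $P$ is Bernoulli.*

*Proof sketch (informal).* Fast cells forget the boundary between two windows. Slow cells record long-run averages, and rotating slow cells record long-run Fourier coefficients. Concatenating independent windows preserves the former exactly when the source is ergodic, and the latter exactly when it is weakly mixing. Part (c) follows from the next theorem. ∎

**Theorem 2.** *For every source and every $L$,*
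$$
\Gamma_L(\mathcal S,P)=\bar d(P,Q_L)\le\frac1L\sum_{s=1}^L\beta(s),\qquad \Gamma_L(\mathcal N,P)\le\Gamma_L(\mathcal N_{\rm rot},P)\le C\,\Gamma_L(\mathcal S,P).
$$
*In particular, all three are at most $C\tau/L$ for $\tau$-mixing sources. For integers $2\le\tau\le L$, some $\tau$-mixing source has $\Gamma_L(\mathcal N,P)\ge\tau/(64L)$.*

State passing fails without ergodicity, and it must read $T$ tokens to reach position $T$. Algorithm 1 removes both restrictions and recovers the state itself. Let $h_T$ be the true state after $x_1,\dots,x_T$, and compute $\hat h_T$ from the last $L$ of these tokens. Define
$$
\Delta_L(P)=\sup_{\mathcal N}\ \sup_{T\ge L}\ \max_i\ \mathbb E|\hat h^i_T-h^i_T| .
$$

**Theorem 3.** *If $b\to\infty$ and $b/L\to0$, then $\Delta_L(P)\to0$ for every stationary source. If $P$ is any mixture of $\tau$-mixing sources, $\tau\le L$ and $b=\lceil\sqrt{\tau L}\rceil$, then $\Delta_L(P)\le C(\tau/L)^{1/4}$.*

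*Moreover, $|\widehat R_T-R_{T+1}|\le K\Delta_L(P)$ for all $T\ge L$. Hence a minimizer of $\max_T\widehat R_T$ over any subclass of $\mathcal N$ has $\sup_{t>L}R_t$ within $2K\Delta_L(P)$ of the best value in that subclass.*

We next drop all assumptions on the model. Call a source *$\tau$-regenerating* if it is a function of a stationary finite Markov chain whose kernel $M$ and stationary law $\pi$ satisfy $M(z,\cdot)\ge\pi/\tau$ for all $z$.

For even $L$, *randomized state passing* divides time into slots of length $L/2$. It starts a new window at an independent uniform position in each slot, so every window has length at most $L$.

**Theorem 4.** *(a) Under randomized state passing on a $\tau$-regenerating source, every predictor satisfies*
$$
|R_T-\widetilde R_T|\le\sqrt{3\tau T}/L\qquad\text{for all }T\ge L .
$$

*(b) Let $2\le\tau\le L$ and $\varepsilon\in(0,1)$. There are a $\tau$-regenerating source and a recurrent model with two counters such that $R_t\ge1-\varepsilon$ for all $t>\lceil160L^2/(\tau\varepsilon)\rceil$. Yet $\widetilde R_t\le\varepsilon$ for all $t$, under every data-independent schedule of windows of length at most $L$. If all windows have length exactly $L$, such a failure can occur from position $O(L\log(2/\varepsilon))$ onward.*

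Randomizing the window lengths thus raises the guaranteed range from linear to quadratic in $L$.

**Proposition 5.** *Suppose that training windows start from a random state whose law depends only on the number of cells. For every $L$ and $\varepsilon>0$, some network in $\mathcal N$ has training risk at most $\varepsilon$ at every position of the window, while $R_t\to1$.*

## V. EXAMPLES

### A. Sources

**Persistent topic.** Draw a coin bias once from a nondegenerate law, then toss that coin forever. This source is not ergodic, so state passing is invalid for $\mathcal N$. Algorithm 1 has error $O(L^{-1/4})$.

**Periodic structure.** The sequence $0101\ldots$ with a random phase is ergodic but not weakly mixing. State passing is valid for $\mathcal N$ and invalid for $\mathcal N_{\rm rot}$.

**Chacon's process.** This source is weakly mixing but not mixing [20], and hence not Bernoulli. It separates $\mathcal N_{\rm rot}$ from $\mathcal S$.

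### B. Discussion

The results compare population risks at fixed weights. They hold however the weights were found, but they do not analyze gradient descent, and we report no experiments. The constants grow exponentially with depth.

A fixed $K$ excludes hard latches and unnormalized accumulators. Theorem 4 covers such models, and it shows that no guarantee at all lengths holds for unrestricted ones. We do not know whether the exponent $1/4$ in Theorem 3 is sharp.

## VI. CONCLUSION

Whether state passing reveals long-run risk depends jointly on the architecture and the source. Ergodicity, weak mixing and the Bernoulli property are the exact conditions for three natural classes of models. For leaky networks, accelerating the slow cells recovers the state at any length from one window, for every stationary source.

## APPENDIX: PROOFS FOR SECTION IV

All inductions below are over layers, so each enlarges $C$ at most $D$ times.

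Call the setting *admissible* if the class is $\mathcal N$ and $P$ is ergodic, or if the class is $\mathcal N_{\rm rot}$ and $P$ is weakly mixing. Then every bounded mean-zero $f:\Sigma^{\mathbb Z}\to\mathbb R^d$ satisfies
$$
\sup_U\|A^U_qf\|_1\to0\quad(q\to\infty),\qquad A^U_qf=\frac1q\sum_{j<q}U^jf\circ\sigma^{-j},\tag{4}
$$
where $U$ ranges over the matrices that the class allows. For $U=I$ this is the mean ergodic theorem. For general $U$, expand $\mathbb E|A_q^Uf|^2$, bound each matrix entry by $1$, and use weak mixing.

The operators $A_q^U$ are contractions of $L^1$, so (4) is uniform over totally bounded sets of such $f$. It also holds for the Abel means $\sum_j\lambda(1-\lambda)^jU^jf\circ\sigma^{-j}$ as $\lambda\to0$. Indeed, these are mixtures of the $A_q^Uf$ with weights $\lambda^2q(1-\lambda)^{q-1}$.

Let $s(t)\in\{1,\dots,L\}$ be the position of time $t$ within its window. We allow $L=\infty$, in which case $s(t)=t$.

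### A. Auxiliary lemmas

**Lemma 6.** *For $a\in(0,1]$ and $t\ge1$, we have $(1-a)^t\le(at)^{-1/2}$ and*
$$
\sum_{u=1}^ta(1-a)^{t-u}s(u)^{-1/2}\le2s(t)^{-1/2}.
$$

*Proof.* The first claim follows from $e^{-y}\le y^{-1/2}$. For the second, each window that meets $[1,t]$ does so in $n\ge s(t)$ positions. On these positions the weights increase while $s(u)^{-1/2}$ decreases. By Chebyshev's sum inequality, the weighted mean is at most $n^{-1}\sum_{s\le n}s^{-1/2}\le2s(t)^{-1/2}$. The total weight is at most one. ∎

**Lemma 7.** *(i) For each cell there are $\gamma_j\ge0$ with $\sum_j\gamma_j\le C$ such that*
$$
|h^i_t(x)-h^i_t(x')|\le\sum_{j<t}\gamma_j\mathbf 1\{x_{t-j}\ne x'_{t-j}\}.
$$
*The analogous bound holds for $g^i(m,\cdot)$, with $\gamma$ independent of $m$.*

*(ii) The maps $g^i(\cdot,\omega)$ for fast $i$, and $\bar\Phi_i(a,\cdot)$ for slow $i$, change by at most $\sum_jc_{ij}|m^j-m'^j|$ between $m$ and $m'$. The sum is over slow cells in lower layers, and $\sum_jc_{ij}\le C$.*

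*Proof.* By Assumption 1, the distances $e^i_t$ between two runs satisfy
$$
e^i_t\le(1-\kappa\lambda_i)e^i_{t-1}+\lambda_i\Big(\sum_jk_{ij}e^j_t+2\cdot\mathbf 1\{x_t\ne x'_t\}\Big).
$$
Unrolling convolves the bracket with the sequence $\lambda_i(1-\kappa\lambda_i)^n$, whose sum is $K$. Induction gives (i). The same argument applies to (2), where frozen cells contribute zero.

For (ii), equation (2) gives, for fast $i$,
$$
\sup_\omega|g^i(m,\omega)-g^i(m',\omega)|\le K\sum_jk_{ij}\sup_\omega|g^j(m,\omega)-g^j(m',\omega)| .
$$
Induct, and then apply Assumption 1 to $\bar\Phi_i$. ∎

**Lemma 8.** *For every slow cell, $\delta^i_t=|m^i_t-m^i_{t-1}|$ satisfies $\delta^i_t\le C/b$, $\sum_t\delta^i_t\le C$, and $\delta^i_t\le C/t$.*

*Proof.* Put $a=\kappa\lambda_i$ and $r_u=\sum_jc_{ij}\delta^j_u$. We have $\delta^i_1\le\lambda_i$. Subtracting consecutive instances of (3) and unrolling gives
$$
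\delta^i_t\le\lambda_i(1-a)^{t-1}+K\sum_{u=2}^ta(1-a)^{t-u}r_u .
$$
The first term obeys all three bounds, since $\lambda_i\le1/b$ and $ta(1-a)^{t-1}\le1$. By induction $r$ obeys them too, and convolution preserves the first two. For the third, write $t=(t-u)+u$ to get
$$
t\sum_ua(1-a)^{t-u}r_u\le\sum_ur_u+\sup_uur_u\le C. \qquad ∎
$$

For a slow cell, define the centered input
$$
f^i_t(\omega)=\Phi_i\big(m^i_{t-1},g^{<i}(m_t,\omega),\omega_0\big)-\bar\Phi_i(m^i_{t-1},m_t).
$$
Let
$$
\eta(b)=\sup\Big\|\frac1b\sum_{j<n}(1-\lambda_i)^jU_i^j\,f^i_{t-j}\circ\sigma^{-j}\Big\|_1,\tag{5}
$$
where the supremum is over networks in the class, slow cells $i$, times $t$, and $n\le\min(b,t)$.

**Lemma 9.** *In an admissible setting, $\eta(b)\to0$ as $b\to\infty$. If $P$ is $\tau$-mixing, then $\eta(b)\le C\sqrt{\tau/b}$.*

*Proof.* Let $\mathcal G_r$ be the set of functions $g^i(m,\cdot)$ with $i$ in the first $r$ layers, over all networks, all $b$ and all $m$. Let $\mathcal P_r$ be the corresponding set of maps $\Psi(a,\omega)=\Phi_i(a,g^{<i}(m,\omega),\omega_0)$. Give $\mathcal G_r$ the $L^1$ distance and $\mathcal P_r$ the distance $\mathbb E\sup_a|\Psi-\Psi'|$. We show that both sets are totally bounded, starting from $\mathcal G_0=\emptyset$.

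*From $\mathcal G_{r-1}$ to $\mathcal P_r$.* Take an $\epsilon$-net $g_1,\dots,g_N$ of $\mathcal G_{r-1}$. Replacing each input of $\Psi$ by a nearest net element moves $\Psi$ by at most $K\epsilon$. The result has the form $\phi(a,g_1(\omega),\dots,g_N(\omega),\omega_0)$, where $\phi:B^{N+1}\times\Sigma\to B$ is $(K+1)$-Lipschitz in its continuous arguments. By the Arzelà–Ascoli theorem, such $\phi$ form a totally bounded set in the uniform norm.

*From $\mathcal P_r$ to $\mathcal G_r$.* Slow cells give constants. A fast cell gives the solution $H=H(\lambda,U,\Psi)$ of
$$
H=U\big[(1-\lambda)H^-+\lambda\Psi(H^-,\cdot)\big],\qquad H^-=H\circ\sigma^{-1}.
$$
Contraction and stationarity yield
$$
\|H(\lambda,U,\Psi)-H(\lambda',U',\Psi')\|_1\le K\,\mathbb E\sup_a|\Psi-\Psi'|+\frac K\lambda\big(2|\lambda-\lambda'|+\|U-U'\|\big).
$$
It therefore suffices to fix $\Psi$. For every $\lambda_0>0$, the same bound shows that the solutions with $\lambda\ge\lambda_0$ form a totally bounded set.

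For small $\lambda$, let $a\in B$ be the fixed point of $a\mapsto U[(1-\lambda)a+\lambda\mathbb E\Psi(a,\cdot)]$. Put $\xi=\Psi(a,\cdot)-\mathbb E\Psi(a,\cdot)$, and let $w$ be the bounded solution of $w=U[(1-\lambda)w^-+\lambda\xi]$. Then $v=H-a-w$ satisfies
$$
v=U\big[(1-\lambda)v^-+\lambda\big(\Psi(H^-,\cdot)-\Psi(a,\cdot)\big)\big].
$$
Hence $\|v\|_1\le(1-\kappa)\|H-a\|_1$, and so $\|H-a\|_1\le K\|w\|_1$.

Now $U^{-1}w$ is an Abel mean of $\xi$, and $\xi$ ranges over a compact set as $a$ ranges over $B$. By (4), $\|w\|_1\to0$ as $\lambda\to0$, uniformly in $U$. The solutions with small $\lambda$ are thus uniformly close to constants in $B$. This completes the induction.

*The limit.* It follows that all $f^i_t$ lie in one totally bounded set $\mathcal F$ of mean-zero functions, independent of $b$. By Lemmas 7 and 8, $(1-\lambda_i)^jf^i_{t-j}$ changes by at most $C/b$ in the uniform norm when $j$ increases by one. Split the sum in (5) into runs of $q$ terms and a remainder, and hold this function fixed on each run. This gives
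$$
\eta(b)\le\sup_{f\in\mathcal F,\,U}\|A_q^Uf\|_1+Cq/b .
$$
Let $b\to\infty$ and then $q\to\infty$.

*The rate.* By Lemma 7(i), the functions $f^i_t$ of one cell share a sensitivity sequence $\gamma$ with sum at most $C$. Extend it by zero to negative indices. The sensitivity of the expression in (5) to $\omega_{-u}$ is then at most $c_u=b^{-1}\sum_{j<n}\gamma_{u-j}$. Since $\max_uc_u\le C/b$ and $\sum_uc_u\le C$, we have $\sum_uc_u^2\le C/b$. Apply (F4) to each of the $d$ coordinates. ∎

**Lemma 10.** *Let $b\le L\le\infty$. Feed the network the stream $x_{nL+s}=\omega^{(n)}_s$, $1\le s\le L$, where each $\omega^{(n)}$ has law $P$. For $t=nL+s$, write $\omega_{[t]}=\sigma^s\omega^{(n)}$. Then every cell satisfies*
$$
\mathbb E|h^i_t-g^i(m_t,\omega_{[t]})|\le C\epsilon_t,\qquad\epsilon_t=\eta(b)+\sqrt{b/s(t)} .
$$

*Proof.* Assume the claim for lower layers, and write $\lambda=\lambda_i$.

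*Fast cells.* Fix a window $n$ and let $e_s=\mathbb E|h^i_{nL+s}-g^i(m_{nL+s},\sigma^s\omega^{(n)})|$, so that $e_0\le2$. For $t=nL+s$, compare (1) with (2) at $m=m_t$. Lemma 7(ii) gives
$$
e_s\le(1-\kappa\lambda)e_{s-1}+C\max_j\delta^j_t+C\lambda\epsilon_t .
$$
By Lemma 8 and $\lambda>1/b$, we have $\delta^j_t\le C/\sqrt{bt}\le C\lambda\sqrt{b/s}$. Unrolling and applying Lemma 6 gives $e_s\le2(\kappa\lambda s)^{-1/2}+C\epsilon_t\le C\epsilon_t$.

*Slow cells.* Let $w_0=0$ and $w_t=U_i[(1-\lambda)w_{t-1}+\lambda f^i_t(\omega_{[t]})]$. Partition the part of each window that lies in $[1,t]$ into intervals of length $b$ and one remainder.

By (5), the interval ending at $u$ contributes at most $\lambda(1-\lambda)^{t-u}b\,\eta(b)$ to $\mathbb E|w_t|$. Since $L\ge b$, any $b$ consecutive times contain at most four right endpoints. Using $\lambda b\le1$, we obtain
$$
\mathbb E|w_t|\le\frac{4\lambda b}{1-e^{-\lambda b}}\,\eta(b)\le8\eta(b).
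$$
By (1) and (3), $v_t=h^i_t-m^i_t-w_t$ satisfies $v_0=0$ and
$$
U_i^{-1}v_t=(1-\lambda)v_{t-1}+\lambda\big[\Phi_i(h^i_{t-1},h^{<i}_t,x_t)-\Phi_i(m^i_{t-1},g^{<i}(m_t,\omega_{[t]}),x_t)\big].
$$
Since $|h^i_{t-1}-m^i_{t-1}|\le|v_{t-1}|+|w_{t-1}|$, it follows that
$$
\mathbb E|v_t|\le(1-\kappa\lambda)\mathbb E|v_{t-1}|+C\lambda\epsilon_t .
$$
Lemma 6 gives $\mathbb E|v_t|\le C\epsilon_t$, and adding the bound on $w_t$ proves the claim. ∎

**Lemma 11.** *Take a network in $\mathcal N$ and $b\le L\le T$. Let $m'$ solve (3) with the rates $\lambda'$ of Algorithm 1. Then $|m'^i_L-m^i_T|\le C\sqrt{b/L}$ for every slow cell.*

*Proof.* Put $\rho=T/L\ge1$, interpolate $m$ linearly between integers, and set $\bar m_s=m_{\rho s}$. On $[\rho(s-1)-1,\rho s+1]\cap[0,\infty)$, every cell of $m$ varies by at most $C/s$. This follows from Lemma 8 when $s\ge3$, and from boundedness when $s\le2$.

Let $Z_s=\bar\Phi_i(\bar m^i_{s-1},\bar m_s)-\bar m^i_{s-1}$. Integrating the slope given by (3) over $[\rho(s-1),\rho s]$ yields
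$$
|\bar m^i_s-\bar m^i_{s-1}-\rho\lambda_iZ_s|\le C\rho\lambda_i/s,\qquad|\bar m^i_s-\bar m^i_{s-1}|\le C/s.\tag{6}
$$
We show that $e_s=|m'^i_s-\bar m^i_s|\le C\sqrt{b/s}$ for all $s\ge1$. Assuming this for lower layers,
$$
e_s\le(1-\kappa\lambda'_i)e_{s-1}+C\lambda'_i\sqrt{b/s}+r_s,\qquad r_s=|\bar m^i_s-\bar m^i_{s-1}-\lambda'_iZ_s| .
$$
If $\lambda'_i=\rho\lambda_i$, then $r_s\le C\lambda'_i/s$ by (6). Since $e_0=0$, Lemma 6 gives the claim.

Otherwise $\lambda'_i=1/b<\rho\lambda_i$. Then (6) gives $|Z_s|\le Cb/s$, so $r_s\le C/s\le C\lambda'_i\sqrt{b/s}$ for $s\ge b$. Unrolling from $e_b\le2$ and using Lemma 6,
$$
e_s\le2(1-\kappa/b)^{s-b}+C\sqrt{b/s}\le C\sqrt{b/s}.
$$
For $s<b$ the claim follows from $e_s\le2$. Finally, take $s=L$. ∎

### B. Main results

**Proof of Theorem 1.** *Sufficiency in (a) and (b).* Let $s=s(t)\ge2$. Apply Lemma 10 to the state passing stream, and with $L=\infty$ to the true stream. By Assumption 2, both $\widetilde R_t$ and $R_t$ lie within $C(\eta(b)+\sqrt{b/(s-1)})$ of $\mathbb E\,\ell(g(m_{t-1},\omega),\omega_1)$. Averaging over a window gives
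$$
\Gamma_L\le1/L+C\big(\eta(b)+\sqrt{b/L}\big).
$$
Take $b=\lceil\sqrt L\rceil$ and apply Lemma 9.

*Necessity in (a) and (b).* If the condition fails, there are $\zeta\in\mathbb C$ with $|\zeta|=1$ and a nonzero mean-zero function fixed by the unitary operator $f\mapsto\zeta f\circ\sigma^{-1}$. In case (a), $\zeta=1$.

The fixed space of this operator is shift-invariant. Shifts of centered word indicators span a dense subspace of the mean-zero functions. Hence there is a word $v$, of some length $p$, such that
$$
f=\mathbf 1\{\omega_{-p+1}\cdots\omega_0=v\}-P(v)
$$
has a nonzero projection $f^*$ on the fixed space.

Write $\Sigma=\{0,\dots,A-1\}$. The first cell is scalar and has rate one, with $h^1_t=(h^1_{t-1}+2x_t)/(2A)$. Histories that differ in their last $p$ tokens give states at distance at least $c=(2A)^{-p}$. So there is a 1-Lipschitz $\phi$ with values in $[0,c]$ such that, for $t\ge p$, $\phi(h^1_t)$ equals $c$ if the last $p$ tokens spell $v$ and $0$ otherwise.

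Identify $\mathbb R^2$ with $\mathbb C$. The second cell is
$$
h^2_t=\zeta\big[(1-\lambda)h^2_{t-1}+\lambda(\phi(h^1_t)-cP(v))\big],
$$
and the loss is $|h^2|$. The mean ergodic theorem gives $\lim_{\lambda\to0}\lim_{t\to\infty}R_t=c\|f^*\|_1$.

Under state passing with $L\ge p$, inputs to the second cell that are more than $3L$ steps apart are independent. Its variance is therefore $O(\lambda L)$. These inputs are bounded by $c$ and have mean zero outside the first $p$ positions of each window, so
$$
|\mathbb Eh^2_t|\le\frac{cp\lambda}{1-(1-\lambda)^L}.
$$
Letting $\lambda\to0$ gives $\Gamma_L\ge c(\|f^*\|_1-p/L)$, which does not tend to zero.

*Part (c).* We use Theorem 2, whose proof is independent of this one. If $P$ is Bernoulli, it is ergodic, and (F2) gives validity. Conversely, validity for $\mathcal S$ implies validity for $\mathcal N$, so $P$ is ergodic by (a). Then (F2) shows that $P$ is Bernoulli. ∎

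**Proof of Theorem 2.** Take an optimal coupling in (F1). Over any $L$ consecutive times, the mean probability of disagreement is $\bar d(P,Q_L)$. Averaging the defining inequality of $\mathcal S$ over a window gives $\Gamma_L(\mathcal S,P)\le\bar d(P,Q_L)$.

For the reverse inequality, let $n$ be a multiple of $L$. Kantorovich duality gives $F:\Sigma^n\to[0,1]$, 1-Lipschitz for normalized Hamming distance, with $\mathbb E_PF-\mathbb E_{Q_L}F=W_n$. Set
$$
\ell_t=\frac n{n+L}F(x_1,\dots,x_n)\quad\text{for }n<t\le n+L,
$$
and $\ell_t=0$ otherwise. This predictor lies in $\mathcal S$, with $\gamma_j=1/(n+L)$ for $j<n+L$. Hence $\Gamma_L(\mathcal S,P)\ge nW_n/(n+L)$, which tends to $\bar d(P,Q_L)$.

To bound $\bar d$, build the two streams one window at a time. Use (F3) to couple the conditional law of the next true window, given the true past, with the stationary window law. The streams then have laws $P$ and $Q_L$, and they disagree at time $t$ with probability at most $\beta(s(t))$. Thus $W_{kL}\le L^{-1}\sum_{s\le L}\beta(s)$ for every $k$. For a $\tau$-mixing source this is at most $2\tau/L$.

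By Lemma 7(i) and Assumption 2, dividing a network's losses by $C$ gives a member of $\mathcal S$. This proves the remaining upper bounds.

For the lower bound, take the *sticky chain* on $\{-1,1\}$. At each step it is resampled uniformly with probability $1/\tau$, and otherwise it keeps its value. It is both $\tau$-mixing and $\tau$-regenerating.

Use one scalar cell with $\lambda=1/\tau$, $\Phi=x_t$, and loss $(1+x_th_{t-1})/2$. As the window index grows with $s=s(t)$ fixed,
$$
R_t-\widetilde R_t\to\frac12\sum_{j\ge s}\lambda(1-\lambda)^{2j-1}=\frac{(1-\lambda)^{2s-1}}{2(2-\lambda)} .
$$
This limit is at least $1/64$ for each $s\le\tau$. ∎

**Proof of Theorem 3.** First let $P$ be ergodic. The original and accelerated networks have the same slow cells and the same maps $g$ and $\bar\Phi$. Apply Lemma 10 to each as a single uninterrupted run, one of length $T$ and one of length $L$. Both runs end at the same shift $\omega$ of the source.

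In $L^1$, each cell of $h_T$ and $\hat h_T$ is then within $C(\eta(b)+\sqrt{b/L})$ of the corresponding cell of $g(m_T,\omega)$ and $g(m'_L,\omega)$, respectively. Lemmas 7(ii) and 11 give
$$
\Delta_L(P)\le C\big(\eta(b)+\sqrt{b/L}\big).
$$
Lemma 9 now yields the limit, and also the rate for $\tau$-mixing sources.

As a function of the source, $\Delta_L$ is a supremum of continuous linear functionals and is bounded by $2$. It is therefore measurable, and $\Delta_L(\int\nu\,d\mu(\nu))\le\int\Delta_L(\nu)\,d\mu(\nu)$. This extends the rate to mixtures. The ergodic decomposition and dominated convergence extend the limit to every stationary source.

The risk bound follows from Assumption 2 and stationarity. Applying it to the minimizer and to any competitor proves the last claim. ∎

**Proof of Theorem 4.** *(a)* We split the chain as in [21]. Write $M=\tau^{-1}\Pi+(1-\tau^{-1})M'$, where every row of $\Pi$ equals $\pi$. Start from $\pi$ at time zero. At each step, toss an independent Bernoulli$(1/\tau)$ coin, and use $\Pi$ if it shows one and $M'$ otherwise.

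This generates the true stream. Forcing one uniformly chosen coin in each slot to show one generates the randomized state passing stream.

If a slot has $X$ ones among its $L/2$ coins, the likelihood ratio of the forced law to the original law is $2\tau X/L$. Its second moment is $1+2(\tau-1)/L$. The relative entropy is therefore at most $2\tau/L$ per slot.

The slots are independent, and at most $3T/L$ of them meet $[1,T]$. By data processing and Pinsker's inequality, the laws of the first $T$ tokens are within total variation $\sqrt{3\tau T}/L$.

*(b)* Use the sticky chain, and let $T_0=\lceil160L^2/(\tau\varepsilon)\rceil$. The model stores the time $T$ and the number $N_T$ of sign changes so far. Its loss at position $T+1$ is one if
$$
T\ge T_0\quad\text{and}\quad N_T\le\frac{T-1}{2\tau}+\frac T{16L},
$$
and zero otherwise.

Let $T\ge T_0$. Under $P$, $N_T$ is Binomial$(T-1,1/(2\tau))$. Chebyshev's inequality gives $R_{T+1}\ge1-128L^2/(\tau T)\ge1-\varepsilon$.

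Under state passing, condition on the schedule. There are $k\ge T/L-1\ge T/(2L)$ window boundaries. Sign changes are independent, and each boundary produces one with probability $1/2$. The mean of $N_T$ thus exceeds the threshold by at least $k/4-T/(16L)\ge k/8$, and its variance is at most $T/(2\tau)+k/4$. Hence
$$
\widetilde R_{T+1}\le\frac{128L^2}{\tau T}+\frac{32L}T\le\frac{160L^2}{\tau T}\le\varepsilon .
$$

For windows of length exactly $L$, count sign changes only at the $k=\lfloor(T-1)/L\rfloor$ boundary positions. Each has probability at most $1/4$ under $P$, and probability $1/2$ in training. Let the loss be one when $k\ge32\log(1/\varepsilon)$ and the count is at most $3k/8$. Hoeffding's inequality bounds both error probabilities by $e^{-k/32}\le\varepsilon$. ∎

**Proof of Proposition 5.** Take $N$ cells with a common rate $\lambda$ and constant maps $\Phi_i=(a_i,0,\dots,0)$, where $a_i\in\{-1,1\}$. Let the loss be the positive part of $N^{-1}\sum_ia_iy_i$, where $y_i$ is the first coordinate of $h^i$.

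For uniformly random signs, the expected loss at the random initial state is at most $N^{-1/2}$. Fix signs that achieve this bound. Each state moves by at most $2\lambda L$ within a window, so the training risk is at most $N^{-1/2}+2\lambda L$. This is at most $\varepsilon$ for large $N$ and small $\lambda$. On a long input $y_i\to a_i$, so $R_t\to1$. ∎
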